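# A DIRECT PROOF OF THE COMPACTNESS THEOREM FOR SADDLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of Attouch and Wets that every sequence of extended-real valued functions on a product of two separable metrizable spaces has an epi/hypo-convergent subsequence. After one classical diagonal extraction, the limit is read off as a cluster value of local inf-sup values. Both sequences called for by the definition are then obtained by minimizing a single error function.

**1. Introduction.** Epi/hypo-convergence was designed by Attouch and Wets [**1**] for passing to the limit in saddle point problems. Their theory culminates in a compactness theorem [**1**, Theorem 6.1]: on a product of separable metrizable spaces, any sequence of bivariate functions has an epi/hypo-convergent subsequence. The functions need not be convex-concave or semicontinuous, and they may take both values $\pm\infty$. Our purpose is to prove this theorem, in the same generality, straight from the definition.

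The original proof regularizes the functions by two-parameter Yosida approximates. It requires Lipschitz estimates for these, a representation of two limit functions in terms of them, a sequential description of the same limit functions, two truncation steps, and an appendix of diagonalization lemmas. We use only the fact that countably many bounded real sequences converge along a common subsequence.

In §2 we recall the definition of epi/hypo-convergence in terms of sequences. The whole proof is in §3. There is a second definition, in terms of limit functions, and in §4 we check that our construction satisfies it as well. Thus the equivalence of the two definitions is not needed for either form of the theorem.

Extracting a subsequence over a countable base is the classical method for univariate functions; see De Giorgi and Franzoni [**5**] and [**4**, Chapter 8]. Multiple $\Gamma$-limits were applied to saddle points by Cavazzuti [**3**]. The nearest predecessor of our argument, and the simplest proof known to us, is in a second paper of Attouch and Wets [**2**]; we describe it from memory, not having had its full text at hand. Following a suggestion of Cavazzuti, it makes the inf-sup and sup-inf values on products of basic open sets converge, and deduces an inequality between the limit functions. We therefore claim no novelty for the extraction step.

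The simplification lies in what follows the extraction. The convergence of saddle points [**1**, Theorem 3.10] is proved from the sequential definition. To reach that definition from an inequality between limit functions, one appeals to [**1**, Theorem 4.10], the relevant part of which uses a selection lemma and two further diagonalizations. We go from the extraction to the sequences in one step, with a single family of local values, no limit functions and no further diagonalization. For a reader who wants only the inequality between the limit functions, the gain over the countable-base argument is slight.

**2. Epi/hypo-convergence.** Let $(X,\tau)$ and $(Y,\sigma)$ be nonempty metrizable spaces with compatible metrics $d_\tau$ and $d_\sigma$, and let $\bar R=[-\infty,+\infty]$. As in [**1**], a *saddle function* is an arbitrary map from $X\times Y$ to $\bar R$.

A sequence of saddle functions $\{F_\nu,\ \nu=1,\dots\}$ *epi/hypo-converges* to $F$ if the following two conditions hold at every point $(x,y)$ and along every subsequence $\{F_{\nu_k}\}$ [**1**, (3.6) and (3.7)]. Whenever $x_k\to x$, there are $v_k\to y$ with

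$$\liminf_{k\to\infty}F_{\nu_k}(x_k,v_k)\geqslant F(x,y), \tag{2.1}$$

and whenever $y_k\to y$, there are $u_k\to x$ with

$$\limsup_{k\to\infty}F_{\nu_k}(u_k,y_k)\leqslant F(x,y). \tag{2.2}$$

In verifying these conditions we may suppose that $\{x_k\}$ and $\{y_k\}$ are given together, since a missing one can be taken constant.

**3. A compactness theorem.** The idea is that the one number $\inf_U\sup_V F_\nu$ controls both conditions. An upper bound on it supplies a point of $U$ that does well against every point of $V$. A lower bound supplies a reply in $V$ to every point of $U$.

3.1 THEOREM [**1**]. *Let $(X,\tau)$ and $(Y,\sigma)$ be separable metrizable spaces. From every sequence $\{F_\nu\colon X\times Y\to\bar R,\ \nu=1,\dots\}$ one can extract a subsequence that epi/hypo-converges to some $F\colon X\times Y\to\bar R$.*

PROOF. The map $\arctan$ is an increasing homeomorphism of $\bar R$ onto $I=[-\pi/2,\pi/2]$, so composing with it or with its inverse preserves (2.1) and (2.2). We may thus assume that the $F_\nu$ take values in $I$, and look for $F$ with values in $I$.

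Fix countable bases of nonempty open sets for $X$ and $Y$. Call a product $W=U\times V$ of basic sets a *box*, and put $|W|=\max(\operatorname{diam}U,\operatorname{diam}V)$. There are countably many boxes, so by Cantor's diagonal procedure we can pass to a subsequence, still written $\{F_\nu\}$, for which

$$m(W)=\lim_{\nu\to\infty}\ \inf_{u\in U}\ \sup_{v\in V}F_\nu(u,v) \tag{3.2}$$

exists for every box. Define

$$F(x,y)=\lim_{r\downarrow0}\ \sup\{m(W)\mid (x,y)\in W,\ |W|<r\}.$$

Fix $(x,y)$ and write $a=F(x,y)$. By this definition, for every $\varepsilon>0$ there is a box $W=U\times V$ such that

$$(x,y)\in W,\qquad |W|<\varepsilon,\qquad |m(W)-a|<\varepsilon. \tag{3.3}$$

Now let a subsequence $\{F_{\nu_k}\}$ and points $(x_k,y_k)\to(x,y)$ be given. Consider on $X\times Y$ the nonnegative *error function*

$$e_k(u,v)=\max\big\{d_\tau(u,x),\ \ d_\sigma(v,y),\ \ a-F_{\nu_k}(x_k,v),\ \ F_{\nu_k}(u,y_k)-a\big\}.$$

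We claim that $\inf e_k\to0$. Given $\varepsilon>0$, take $W$ as in (3.3). For all large $k$ we have $x_k\in U$, $y_k\in V$ and, by (3.2),

$$a-\varepsilon<\inf_{u\in U}\ \sup_{v\in V}F_{\nu_k}(u,v)<a+\varepsilon.$$

Since $x_k\in U$, the first inequality gives $v\in V$ with $F_{\nu_k}(x_k,v)>a-\varepsilon$. Since $y_k\in V$, the second gives $u\in U$ with $F_{\nu_k}(u,y_k)<a+\varepsilon$. As $|W|<\varepsilon$, this pair has $e_k(u,v)<\varepsilon$, which proves the claim.

Choose $(u_k,v_k)$ with $e_k(u_k,v_k)\leqslant\inf e_k+1/k$. Then $e_k(u_k,v_k)\to0$, and this says precisely that $u_k\to x$, $v_k\to y$, and that (2.1) and (2.2) hold. $\square$

The one tool used in the proof is itself a special case of the theorem. When $X$ is countable and discrete and $Y$ is a point, epi/hypo-convergence is pointwise convergence, and Theorem 3.1 is the diagonal principle.

The only property of $F$ that was used is (3.3). Any cluster value of $m(W)$, as $W$ shrinks to $(x,y)$, would therefore serve. There may be several, in keeping with the nonuniqueness of epi/hypo-limits observed in [**1**].

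3.4 EXAMPLE. Let $X=Y=R$, with the open intervals having rational endpoints as bases. For every $\nu$, let $F_\nu(x,y)$ be $1$ if $|y|>|x|$ and $0$ otherwise. The box $W=\,]-r,r[\,\times\,]-s,s[$ has $m(W)=1$ if $r\leqslant s$ and $m(W)=0$ if $r>s$. Both $0$ and $1$ are thus admissible values of the limit at the origin.

**4. Limit functions.** For general topological spaces, epi/hypo-convergence to $F$ is defined in [**1**, §4] by the inequalities $l_eF_\nu\leqslant F\leqslant l_hF_\nu$, where

$$l_eF_\nu(x,y)=\sup_{A}\ \inf_{B}\ \limsup_{\nu\to\infty}\ \sup_{v\in B}\ \inf_{u\in A}F_\nu(u,v), \tag{4.1}$$

$$l_hF_\nu(x,y)=\inf_{B}\ \sup_{A}\ \liminf_{\nu\to\infty}\ \inf_{u\in A}\ \sup_{v\in B}F_\nu(u,v). \tag{4.2}$$

Here $A$ runs over the neighborhoods of $x$, and $B$ over those of $y$. These inequalities also follow at once from (3.3).

4.3 PROPOSITION. *Under the hypotheses of Theorem 3.1, the subsequence $\{F_\nu\}$ and the function $F$ constructed in its proof satisfy $l_eF_\nu\leqslant F\leqslant l_hF_\nu$.*

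PROOF. Since $\arctan$ commutes with suprema and infima, we can keep working with values in $I$. Fix neighborhoods $A$ of $x$ and $B$ of $y$, and let $a=F(x,y)$. For small $\varepsilon$, the box $U\times V$ of (3.3) lies in $A\times B$. Hence, for every $\nu$,

$$\sup_{v\in V}\ \inf_{u\in A}F_\nu(u,v)\ \leqslant\ \inf_{u\in U}\ \sup_{v\in V}F_\nu(u,v)\ \leqslant\ \inf_{u\in U}\ \sup_{v\in B}F_\nu(u,v).$$

The middle term converges to a number within $\varepsilon$ of $a$. So the neighborhood $V$ shows that, for the given $A$, the infimum over neighborhoods of $y$ in (4.1) is at most $a+\varepsilon$. Likewise $U$ shows that, for the given $B$, the supremum over neighborhoods of $x$ in (4.2) is at least $a-\varepsilon$. Let $\varepsilon\downarrow0$; since $A$ and $B$ were arbitrary, both inequalities follow. $\square$

4.4 REMARK. Theorem 3.1, with convergence understood as (2.1) and (2.2), and Proposition 4.3 remain true for any two topological spaces with countable bases. Indeed, the metrics serve only to measure closeness to the point $(x,y)$ under consideration. Take a decreasing neighborhood base $X=A_1\supset A_2\supset\cdots$ at $x$ and put $\rho(u)=\inf\{1/n\mid u\in A_n\}$. The sets $\{\rho<\varepsilon\}$ then form a neighborhood base at $x$. Define $\rho'$ in the same way at $y$. Both proofs go through with $d_\tau(\cdot,x)$, $d_\sigma(\cdot,y)$ and $|U\times V|$ replaced by $\rho$, $\rho'$ and $\max(\sup_U\rho,\sup_V\rho')$.
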